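# The Tail Index of Route-and-Aggregate Decentralized Federated Learning Under Packet Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Route-and-Aggregate (R&A) decentralized federated learning (D-FL) splits each model into packets and renormalizes the aggregation coefficients over the packets that arrive. Its known guarantees concern the mean-square error. This paper studies how far they extend to higher moments, for smooth, strongly convex losses, exact gradients, and independent packet errors. With $N$ equally weighted clients, the fourth moment of the error stays bounded for every routing, error rate, and number of packets. For every $q>4+4/N$, there are losses and static asymmetric routes for which the $q$-th moment diverges. The worst-case tail index over all network sizes is therefore exactly four. Replacing lost packets by the receiver's own segments raises the index to $\Theta(N)$. With unequal weights and time-varying channels, the worst-case index of R&A D-FL is two, even under minimum-error routing. These constructions bound data heterogeneity only at the optimum. Under the uniform heterogeneity bound of the original analysis, the exact index remains open, but a six-client quadratic example has a finite index at every packet error rate in $(0,1)$.

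**Index Terms.** Decentralized federated learning, packet error, routing, heavy tail, moment stability.

## I. Introduction

In decentralized federated learning (D-FL), clients train a common model by exchanging local models without a server. A model usually occupies many packets, and some are lost on the way. In the Route-and-Aggregate (R&A) method of Li *et al.* [1], every client sends its model to every peer along a selected route. For each segment, a receiver averages the copies that arrive, with coefficients normalized to sum to one. The analysis in [1] bounds the mean-square error in terms of the end-to-end packet error rates (E2E-PERs). Its long-run bound assumes that the models stay bounded.

A mean-square bound says little about rare failures. At confidence $1-\delta$, it guarantees only an error of order $\delta^{-1/2}$. One might expect much more, because local training is a contraction and aggregation is an average. Indeed, with one packet per model, the error is bounded on every sample path. With two packets, however, a receiver can combine the large first segment of one model with the large second segment of another. The result can be longer than both, and the effect can compound over rounds.

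This paper measures that effect by the *tail index*, the supremum of the orders at which the moments of the error stay bounded. The contributions are as follows.

- We prove a Jensen inequality for segment-wise normalized aggregation. For equal weights it holds up to order four. It improves the confidence factor from $\delta^{-1/2}$ to $\delta^{-1/4}$, without assuming bounded models.

- We show that order four cannot be improved uniformly in $N$. For $N$ equally weighted clients and arbitrary routes, the worst-case index lies in $[4,4+4/N]$. The limit comes from the normalization itself: model substitution, the benchmark in [1], has worst-case index $\Theta(N)$.

- We show that minimum-E2E-PER routing does not remove heavy tails. Two equally weighted clients sharing a link with PER $\epsilon$ have worst-case index at most $2+4/\epsilon$. With unequal weights and periodic channels, any given moment above the second can diverge.

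These results use smooth, strongly convex losses, and do not impose the uniform bound on gradient divergence assumed in [1]. We also give a quadratic example that satisfies that bound and uses minimum-E2E-PER routes. Its tail index is finite and its models are almost surely unbounded. We do not determine the exact worst-case index in this narrower class.

Section II reviews related works, and Section III gives the system model. Sections IV and V present the moment bounds and the lower bounds, respectively. Section VI concludes the paper. The proofs are in the Appendix.

*Notation:* $\|\cdot\|$ is the Euclidean norm, or the Frobenius norm for matrices. For a random vector or matrix, $\|X\|_q=(\mathbb E\|X\|^q)^{1/q}$ and $\operatorname{Var}X=\mathbb E\|X-\mathbb EX\|^2$. Inequalities between vectors are coordinate-wise.

## II. Related Works

Several studies have analyzed learning from incomplete models through bounds in expectation. They cover packet losses [1]–[4] and the combination of routing with pruning [5]. In [6], model fragments are averaged with independent random matrices, and the worst-case rate in expectation does not depend on the number of fragments. Our results show that the tail of R&A D-FL does depend on that number. In [7], coordinate-wise normalization is combined with geometrically decreasing step sizes, and the iterates are bounded. Here, as in [1], the step size is constant.

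Other studies go beyond the second moment. Fourth-order stability under random link failures is established in [8] for small step sizes. Bounds with a $\log(1/\delta)$ confidence factor are proved in [9] for a fixed doubly stochastic matrix. In both works, one coefficient multiplies a whole model, so the ordinary Jensen inequality applies at every order.

Heavy tails of decentralized stochastic gradient descent are obtained in [10] from multiplicative gradient noise, through the mechanism of Kesten [11]. Our lower bounds also use products of random multipliers. However, our gradients are exact, and all randomness comes from packet errors.

The closest general inequality we know is the decoupling bound in [12]. It implies that independent treatment of the segments increases the fourth moment by at most a factor of two per round. This gives stability only when local training contracts strongly. Lemma 2 below has factor one.

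## III. System Model and Assumptions

There are $N\ge2$ clients with weights $p_n>0$ summing to one. Let $b=p_{\min}/p_{\max}$. The network may also contain routing-only nodes.

### A. Channel Model

A model $x\in\mathbb R^M$ is divided into $S$ segments $x(1),\dots,x(S)$, one per packet. Let $e^t_{m,n,l}\in\{0,1\}$ indicate that segment $l$ from client $m$ reaches client $n$ in round $t$, with $e^t_{n,n,l}=1$. Its mean $\varrho^t_{m,n}$ is the product of the link success rates along the selected route. The channels and routes may vary deterministically with $t$. We write
$$\epsilon=\sup_{t,m,n}\,(1-\varrho^t_{m,n}).$$

Different rounds are independent. At each receiver, the indicators are independent across senders and segments. The upper bounds allow any dependence between receivers. In the constructions, all indicators are independent.

### B. D-FL Model

Client $n$ has loss $F_n$, and $w^*$ minimizes $F=\sum_np_nF_n$. The initial models $w_n^0$ are deterministic.

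*1) Local model training:* Let $T_n$ denote $I$ steps of the map $x\mapsto x-\eta\nabla F_n(x)$. In round $t$, client $n$ computes $\omega_n^t=T_n(w_n^{t-1})$. The virtual global model is $\bar\omega^t=\sum_np_n\omega_n^t$.

*2) Local model aggregation:* Client $n$ sets $w_n^t=\mathcal A_n^t(\omega^t)$, where, for $y=(y_1,\dots,y_N)$,
$$\mathcal A_n^t(y)(l)=\sum_mp^t_{m,n,l}\,y_m(l).$$
R&A D-FL uses *normalization*,
$$p^t_{m,n,l}=\frac{p_me^t_{m,n,l}}{\sum_{m'}p_{m'}e^t_{m',n,l}}.$$
The alternative is *model substitution* [3], in which $p^t_{m,n,l}=p_me^t_{m,n,l}$ for $m\ne n$ and the remaining weight goes to $m=n$. Normalization is meant unless stated otherwise.

**Assumption 1.** Each $F_n$ is $L$-smooth and $\mu$-strongly convex, and $0<\eta<1/(2L)$.

**Assumption 2** (used only where stated)**.** $\|\nabla F_n(x)-\nabla F(x)\|\le\sigma$ for all $x$ and $n$.

Together, these form Assumption 1 of [1]. We write
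$$\gamma=(1-\eta\mu)^I,\qquad\sigma_*=\max_n\|\nabla F_n(w^*)\|.$$

The *tail index* of an instance is
$$\alpha=\sup\Big\{q>0:\ \sup_{t,n}\mathbb E\|w_n^t-w^*\|^q<\infty\Big\}.$$
For a weight vector $\mathbf p$, let $\alpha_{\rm norm}(\mathbf p)$ and $\alpha_{\rm sub}(\mathbf p)$ be the infima of $\alpha$ under the two aggregation rules. The infima range over all channels, routes, segmentations, initial models, losses, $\eta$, and $I$ satisfying Assumption 1.

## IV. Moment Analysis of R&A D-FL Under Imperfect Links

Fix a receiver $n$ and a round $t$. Write $\mathcal A=\mathcal A_n^t$ and $\bar p_m=\mathbb E\,p^t_{m,n,l}$. We seek the orders $q$ for which
$$\mathbb E\|\mathcal A(y)\|^q\le\sum_m\bar p_m\|y_m\|^q\qquad\text{for all }y_1,\dots,y_N.\tag{1}$$
For $q=2$, this holds under either rule, by applying Jensen's inequality to each segment. For $q>2$, the segments no longer separate.

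Let $A\ni n$ be the random set of clients from which a given segment is received. Given $A$, draw $J\in A$ with probability proportional to $p_J$. Under normalization, $\Pr(J=m)=\bar p_m$. The first lemma limits how much of the variability of $J$ is explained by the packet errors.

**Lemma 1.** *Let $\beta=\min\{1,b/\epsilon\}$ and $\theta=1/(1+\beta)$. For all real $z_1,\dots,z_N$,*
$$\operatorname{Var}\big(\mathbb E[z_J\mid A]\big)\le\theta\operatorname{Var}(z_J).$$

*Proof:* See Appendix A.

For equal weights, $\theta=1/2$ at all error rates. This is the value needed at order four.

**Lemma 2.** *Under normalization, (1) holds for $2\le q\le4/(2-\beta)$. In particular, it holds at $q=4$ if the weights are equal or, more generally, if $\epsilon\le b$.*

*Proof:* See Appendix B.

**Lemma 3.** *Under model substitution, (1) holds for $2\le q\le\max\{2,\,1/(32p_{\max})\}$.*

*Proof:* See Appendix C.

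Since (1) loses no constant factor, it can be iterated however weakly the local training contracts.

**Theorem 1.** *Let Assumption 1 hold, and let $q$ be as in Lemma 2 or Lemma 3, according to the rule used. For all $n$ and $t\ge1$,*
$$\|w_n^t-w^*\|_q\le\gamma^t\max_m\|w_m^0-w^*\|+(1-\gamma^t)\frac{\sigma_*}{\mu}.\tag{2}$$
*The same bound holds for $\bar\omega^t$. If $S=1$, it holds on every sample path.*

*Suppose also that normalization is used, Assumption 2 holds, and all clients start from $\tilde w^0$. Let $\tilde w^t=\sum_mp_mT_m(\tilde w^{t-1})$ be the error-free trajectory. Then*
$$\mathbb E\|w_n^t-\tilde w^t\|^q\le4\epsilon\,(2\sigma/\mu)^q.\tag{3}$$

*Proof:* See Appendix D.

For equal weights, Markov's inequality shows that the error at any given round is at most $\delta^{-1/4}$ times the right-hand side of (2), with probability at least $1-\delta$. By (3), the fourth moment of the deviation from error-free training is at most linear in the E2E-PER. Neither bound depends on $N$, $M$, or $S$.

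## V. Lower Bounds on the Error Tail

We call an instance *$q$-heavy* if there is $c>0$ such that
$$\liminf_{t\to\infty}\Pr\big(\|w_n^t-w^*\|\ge R\big)\ge cR^{-q}\qquad\text{for all }R\ge1\text{ and all }n,\tag{4}$$
and the same holds for $\bar\omega^t$. By Fatou's lemma, the $q$-th moments then tend to infinity, so $\alpha\le q$.

### A. Reduction to a Recursion on Norms

Take $M=S=2$ and $w_n^0=0$. A *direction* is a unit vector in $\mathbb R^2$ whose coordinates are both at least $1/2$. Local training can turn a model toward a prescribed direction with almost no loss of length.

**Lemma 4.** *Fix $\eta>0$ and $\delta\in(0,1)$. There are $I,\mu,L$ such that, for every direction $u$, some loss satisfying Assumption 1 has a training map with*
$$T(x)\ge(1-\delta)(1+\|x\|)\,u\qquad\text{for all }x\ge0.$$

*Proof:* See Appendix E.

These losses are not quadratic, and $I$ and $L/\mu$ are large when $\delta$ is small.

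Given directions $u_1,\dots,u_N$, define a random map on $[0,\infty)^N$ by
$$\Psi^t(r)_n=\big\|\mathcal A_n^t(r_1u_1,\dots,r_Nu_N)\big\|.$$
It is monotone and positively homogeneous.

**Lemma 5.** *Under either rule, suppose that the E2E-PERs repeat every $k$ rounds. Let $r^\circ\in(0,1]^N$ and*
$$Z=\min_n\frac{(\Psi^k\circ\dots\circ\Psi^1)(r^\circ)_n}{r_n^\circ}.$$
*If $\mathbb EZ^q>1$, then some losses satisfying Assumption 1 make the instance $q$-heavy.*

*Proof:* See Appendix F.

The quantity $\mathbb EZ^q$ is a polynomial in the E2E-PERs, so the condition survives small perturbations. Perfect or absent links in the constructions below can therefore be replaced by links with success rates in $(0,1)$.

### B. The Worst-Case Tail Index

**Theorem 2.** *Fix any weights $\mathbf p$. Under Assumption 1, there is a $q$-heavy instance with two packets per model and static, asymmetric routes whenever*

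1. *normalization is used and $q>2(1+b)(1+p_{\max})$; or*
2. *model substitution is used and $q>2+2/p_{\max}$.*

*Proof:* See Appendix G.

Combining Theorems 1 and 2 gives the main result.

**Corollary 1.** *Under Assumption 1 and arbitrary routing,*
$$\frac4{2-b}\le\alpha_{\rm norm}(\mathbf p)\le2(1+b)(1+p_{\max}),\qquad\frac1{32p_{\max}}\le\alpha_{\rm sub}(\mathbf p)\le2+\frac2{p_{\max}}.$$
*For equal weights,*
$$4\le\alpha_{\rm norm}\le4+\frac4N,\qquad\frac N{32}\le\alpha_{\rm sub}\le2N+2.$$

Hence, no confidence factor $\delta^{-a}$ with $a<1/4$ holds for all equally weighted R&A networks under Assumption 1, even with a constant that depends on the instance. The two rules differ because normalization can give weight $1/2$ to one received packet in a network of any size. Model substitution gives it weight $1/N$.

### C. Minimum-E2E-PER Routing

The routes in Theorem 2 do not minimize the E2E-PERs. We now use reciprocal links and the minimum-E2E-PER routes recommended in [1].

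**Theorem 3.** *Under Assumption 1 and minimum-E2E-PER routing, there is a $q$-heavy instance with two packets per model in each of the following cases:*

1. *two equally weighted clients share one static link with PER $\epsilon\in(0,1)$, and $q>2+4/\epsilon$;*
2. *$q>2$ is arbitrary, and the number of clients, their weights, and channels of period four are chosen according to $q$.*

*Proof:* See Appendix H.

Thus, two is the largest order that Assumption 1 guarantees for all weights and time-varying channels, even with these routes.

The last result satisfies Assumption 2 as well.

**Proposition 1.** *Let $L>7\mu$, $0<\eta<1/(2L)$, $I=1$, and $\epsilon\in(0,1)$. Take six equally weighted clients on a complete graph with link PER $\epsilon$, and use the direct routes, which minimize the E2E-PERs. For $M=S=3$, there are quadratic losses satisfying Assumptions 1 and 2, and a constant $c>0$, such that for all $R\ge1$,*
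$$\liminf_{t\to\infty}\Pr\Big(\max_n\|w_n^t-w^*\|\ge R\Big)\ge cR^{-q_0},\qquad q_0=\frac{-\ln\big(\epsilon^{78}(1-\epsilon)^{12}\big)}{\ln\big(1+\eta(L-7\mu)/6\big)}.$$
*Moreover, $\sup_{t,n}\|\omega_n^t\|=\infty$ almost surely.*

*Proof:* See Appendix I.

The time-uniform bound $\lambda_{\max}$ on the models, postulated in [1, Theorem 2], therefore need not exist under the other assumptions of that paper. Theorem 1 does not require it.

The exponent $q_0$ is large and has not been optimized. It is below $450$ for $\epsilon=13/15$, $\eta L=0.499$, and $\eta\mu=10^{-4}$. Attaching more clients by sufficiently weak links changes the exponent in the proof arbitrarily little. For equal weights, the separation between a bounded worst-case index under normalization and an $\Omega(N)$ index under model substitution thus persists under Assumption 2.

## VI. Conclusion

For smooth, strongly convex losses and arbitrary routes, the moment guarantees of equally weighted R&A D-FL extend to order four and, uniformly in the network size, no further. With arbitrary weights and time-varying channels, they stop at order two, even under minimum-E2E-PER routing. These are worst-case statements, and the constructions with small indices use very lossy routes. It remains open to find the exact index under Assumption 2, under static minimum-E2E-PER routing, and for a given weight ratio $b<1$.

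## Appendix

### A. Proof of Lemma 1

For $m\in A$, let $W_m=p_m/\sum_{j\in A}p_j$. Define
$$f(A)=\sum_{m\in A}W_mz_m,\qquad d_m=z_m-f(A),\qquad s^2=\sum_{m\in A}W_md_m^2.$$
For $m\in A\setminus\{n\}$, we have $f(A)-f(A\setminus\{m\})=W_md_m/(1-W_m)$.

The Efron–Stein inequality [13] bounds the variance of a function of independent variables by the sum, over the variables, of its expected variance given all the others. Here it yields
$$\operatorname{Var}f(A)\le\sum_{m\ne n}(1-\varrho^t_{m,n})\,\mathbb E\Big[\mathbf 1_{m\in A}\big(f(A)-f(A\setminus\{m\})\big)^2\Big]\le\epsilon\,\mathbb E\Sigma,$$
where
$$\Sigma=\sum_{m\in A\setminus\{n\}}c_mW_md_m^2,\qquad c_m=x_m(1+x_m),\qquad x_m=\frac{W_m}{1-W_m}.$$

We claim that $\Sigma\le s^2/b$. Since $\sum_{m\in A}W_md_m=0$, the Cauchy–Schwarz inequality gives $W_m^2d_m^2\le(1-W_m)(s^2-W_md_m^2)$, that is,
$$W_md_m^2\le(1-W_m)s^2.\tag{5}$$
If $|A|=1$, then $\Sigma=0$. If $A=\{n,m\}$, then (5) gives $\Sigma\le x_ms^2\le s^2/b$.

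Now let $|A|\ge3$, so that every $x_m\le1/(2b)$. If every $W_m\le1/2$, then $c_m\le2x_m\le1/b$, and the claim follows. Otherwise, one index $j$ has $W_j>1/2$ and $x_j>1$. For $m\ne j$,
$$c_m\le\frac{1-W_j}{W_j^2}\le\frac1{W_j}\le c_j.$$
Extending the sum to all of $A$ and using (5), we obtain
$$\Sigma\le\frac{s^2}{W_j}+\Big(c_j-\frac1{W_j}\Big)(1-W_j)s^2=(1+x_j)s^2\le2x_js^2\le\frac{s^2}b.$$

Thus $\operatorname{Var}f(A)\le\beta^{-1}\mathbb Es^2$. The lemma follows from $\operatorname{Var}z_J=\operatorname{Var}f(A)+\mathbb Es^2$. ∎

### B. Proof of Lemma 2

Replace each segment $y_m(l)$ by its norm. This preserves the right-hand side of (1) and cannot decrease the left-hand side. We may therefore assume that $y_m\in[0,\infty)^S$.

*1) The fourth moment:* Let $Y=y_J$ and $X=\mathbb E[Y\mid A]$. The coordinates of $\mathcal A(y)$ are independent, and coordinate $l$ has the law of $X(l)$. Define
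$$Q_X=\mathbb EXX^\top,\qquad\Delta(X)=(\operatorname{tr}Q_X)^2-\operatorname{tr}(Q_X^2),$$
and similarly for other random vectors. The numbers $X(l)^2$ are the diagonal entries of $XX^\top$. Hence,
$$\begin{aligned}\mathbb E\|\mathcal A(y)\|^4&=(\operatorname{tr}Q_X)^2+\sum_l\operatorname{Var}\big(X(l)^2\big)\\&\le(\operatorname{tr}Q_X)^2+\operatorname{Var}(XX^\top)=\mathbb E\|X\|^4+\Delta(X).\end{aligned}\tag{6}$$

The bilinear form $B(P,Q)=\operatorname{tr}P\operatorname{tr}Q-\operatorname{tr}(PQ)$ is nonnegative on positive semidefinite matrices. With $\bar y=\mathbb EY=\mathbb EX$, we have $B(\bar y\bar y^\top,\bar y\bar y^\top)=0$. By Lemma 1, the covariance matrices satisfy $C_X\preceq\theta C_Y$. Therefore,
$$\Delta(X)=2B(\bar y\bar y^\top,C_X)+B(C_X,C_X)\le\theta\Delta(Y).\tag{7}$$

Next, conditional Jensen gives $\mathbb E[\langle X,Y\rangle^2\mid A]\ge\|X\|^4$. It follows that
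$$\begin{aligned}\mathbb E\|Y\|^4-\mathbb E\|X\|^4&\ge\mathbb E\|YY^\top-XX^\top\|^2\\&\ge\mathbb E\operatorname{Var}(YY^\top\mid A)\\&\ge(1-\theta)\operatorname{Var}(YY^\top)\ge(1-\theta)\Delta(Y).\end{aligned}\tag{8}$$
The second inequality holds because $XX^\top$ is a function of $A$. The third applies Lemma 1 to each entry of $YY^\top$. The last uses $\mathbb E\|Y\|^4\ge(\operatorname{tr}Q_Y)^2$.

Combining (6)–(8) gives
$$\mathbb E\|\mathcal A(y)\|^4\le\mathbb E\|y_J\|^4+(2\theta-1)\Delta(y_J).\tag{9}$$
This proves the case $\beta=1$, $q=4$. Lemma 1 also gives
$$\mathbb E\|\mathcal A(y)\|^2=\mathbb E\|X\|^2\le\mathbb E\|y_J\|^2-(1-\theta)\operatorname{Var}y_J.\tag{10}$$

*2) Intermediate orders:* Let $q=2r$ with $1<r<2$, and let $s=2(r-1)/r$. We use the factorization familiar from the Riesz–Thorin theorem,
$$f_m=\|y_m\|^{r-1}y_m,\qquad g_m=\|y_m\|^{r/2-1}y_m,$$
with $f_m=g_m=0$ if $y_m=0$. Then $y_m(l)=f_m(l)^{1-s}g_m(l)^s$ and $\|f_m\|^2=\|g_m\|^4=\|y_m\|^q$.

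Hölder's inequality, first over senders and then over segments, gives $\|\mathcal A(y)\|\le\|\mathcal A(f)\|^{1-s}\|\mathcal A(g)\|^s$. By the weighted arithmetic–geometric mean inequality,
$$\|\mathcal A(y)\|^q\le(2-r)\|\mathcal A(f)\|^2+(r-1)\|\mathcal A(g)\|^4.$$

Let $J'$ be an independent copy of $J$, and let $\chi$ be the cosine of the angle between $y_J$ and $y_{J'}$, taken as zero if either vanishes. Since $1-\chi^2\le2(1-\chi)$,
$$\Delta(g_J)=\mathbb E\big[\|f_J\|\|f_{J'}\|(1-\chi^2)\big]\le2\big[(\mathbb E\|f_J\|)^2-\|\mathbb Ef_J\|^2\big]\le2\operatorname{Var}f_J.$$
Applying (10) to $f$ and (9) to $g$, with $\theta\ge1/2$, we get
$$\mathbb E\|\mathcal A(y)\|^q\le\mathbb E\|y_J\|^q+\big[2(r-1)(2\theta-1)-(2-r)(1-\theta)\big]\operatorname{Var}f_J.$$
The bracket equals $\theta[(2-\beta)r-2]$, which is nonpositive when $q\le4/(2-\beta)$. ∎

### C. Proof of Lemma 3

The case $q=2$ was noted after (1). Let $q>2$ and $p=p_{\max}$, with $qp\le1/32$.

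Draw $m$ according to $\mathbf p$. Set $Y=y_m$ with probability $\varrho^t_{m,n}$, and $Y=y_n$ otherwise. The right-hand side of (1) is $\mathbb E\|Y\|^q$, which we normalize to one. Let $\bar y=\mathbb EY$ and $a=\|\bar y\|^2$. Then $\operatorname{Var}Y\le1-a$. Jensen's and Clarkson's inequalities give
$$a^{q/2}+\mathbb E\Big\|\frac{Y-\bar y}2\Big\|^q\le\mathbb E\Big\|\frac{Y+\bar y}2\Big\|^q+\mathbb E\Big\|\frac{Y-\bar y}2\Big\|^q\le\frac{1+a^{q/2}}2,$$
so $\mathbb E\|Y-\bar y\|^q\le2^{q-1}(1-a^{q/2})$.

Let $P_l$ be the projection onto segment $l$. Then $\mathcal A(y)=\bar y+\sum_{m,l}\xi_{m,l}$, with independent centered terms
$$\xi_{m,l}=p_m(e^t_{m,n,l}-\varrho^t_{m,n})P_l(y_m-y_n).$$
For $j\ge2$, we have $\sum_l\|P_lx\|^j\le\|x\|^j$, and thus $\sum_{m,l}\mathbb E\|\xi_{m,l}\|^j\le p^{j-1}\mathbb E\|Y-\mathbb E[Y\mid m]\|^j$. Consequently,
$$\sum_{m,l}\mathbb E\|\xi_{m,l}\|^2\le p(1-a),\qquad\sum_{m,l}\mathbb E\|\xi_{m,l}\|^q\le2(4p)^{q-1}(1-a^{q/2}).\tag{11}$$

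Let $U$ be independent of a centered vector $\xi$. The Taylor remainder of $\|U+\xi\|^q$ after the linear term is at most $\frac{q^2}2(\|U\|+\|\xi\|)^{q-2}\|\xi\|^2$. Also, $(x+h)^{q-2}\le\mathrm e\,[x^{q-2}+(qh)^{q-2}]$ for $x,h\ge0$, as seen by comparing $x$ with $qh$. Using $\mathbb E\|U\|^{q-2}\le\|U\|_q^{q-2}$ and convexity, we obtain
$$\mathbb E\|U+\xi\|^q\le\big(\|U\|_q^2+\mathrm eq\,\mathbb E\|\xi\|^2\big)^{q/2}+\tfrac{\mathrm e}2q^q\,\mathbb E\|\xi\|^q.$$

The maps $g_v(x)=(x^{2/q}+v)^{q/2}$ satisfy $g_v\circ g_{v'}=g_{v+v'}$ and $g_v(x)+h\le g_v(x+h)$ for nonnegative arguments. Adding the $\xi_{m,l}$ one at a time and using (11) therefore gives
$$\|\mathcal A(y)\|_q^2\le\big[(1-\tau)a^{q/2}+\tau\big]^{2/q}+\tfrac{\mathrm e}{32}(1-a),\qquad\tau=\mathrm eq\,8^{1-q}.$$
Here $\tau^{2/q}=(8\mathrm eq)^{2/q}/64\le\mathrm e/4$. The first term is the $L^{q/2}$ norm of $a+(1-a)\,\mathrm{Bernoulli}(\tau)$, so it is at most $a+\tau^{2/q}(1-a)$. Since $\mathrm e/4+\mathrm e/32<1$, we conclude that $\|\mathcal A(y)\|_q\le1$. ∎

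### D. Proof of Theorem 1

Under Assumption 1, a gradient step is $(1-\eta\mu)$-Lipschitz and moves $w^*$ by at most $\eta\sigma_*$. Hence $T_m$ is $\gamma$-Lipschitz, and
$$\|T_m(x)-w^*\|\le\gamma\|x-w^*\|+(1-\gamma)\sigma_*/\mu.$$
Condition on the past and apply (1) to $y_m=\omega_m^t-w^*$. This gives
$$\max_n\|w_n^t-w^*\|_q\le\max_m\|\omega_m^t-w^*\|_q\le\gamma\max_m\|w_m^{t-1}-w^*\|_q+(1-\gamma)\frac{\sigma_*}\mu.$$
Iteration proves (2), and convexity gives the claim for $\bar\omega^t$. If $S=1$, each aggregate is a convex combination of whole models, so the argument holds pathwise.

For (3), comparing gradient steps under Assumption 2 gives
$$\|T_m(x)-T_{m'}(x)\|\le D:=2(1-\gamma)\sigma/\mu.$$
Thus $d_m=T_m(\tilde w^{t-1})-\tilde w^t$ satisfies $\|d_m\|\le D$ and $\sum_mp_md_m=0$. For $X=\mathbb E[d_J\mid A]$, it follows that
$$\|X\|\le\min\Big\{D,\ 2D\sum_{m\notin A}p_m\Big\},\qquad\mathbb E\|X\|^j\le2\epsilon D^j\quad(j\ge1).$$
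Therefore $\mathbb E\|\mathcal A(d)\|^2\le2\epsilon D^2$. By independence of the segments,
$$\mathbb E\|\mathcal A(d)\|^4\le(\mathbb E\|X\|^2)^2+\sum_l\mathbb E\|X(l)\|^4\le2\,\mathbb E\|X\|^4\le4\epsilon D^4.$$
Hölder's inequality gives $\mathbb E\|\mathcal A(d)\|^q\le4\epsilon D^q$ for $2\le q\le4$.

Finally, $w_n^t-\tilde w^t=\mathcal A(y)+\mathcal A(d)$ with $y_m=T_m(w_m^{t-1})-T_m(\tilde w^{t-1})$. By (1), the quantity $E_t=\max_n\|w_n^t-\tilde w^t\|_q$ obeys $E_t\le\gamma E_{t-1}+(4\epsilon)^{1/q}D$. Since $E_0=0$, (3) follows. ∎

### E. Proof of Lemma 4

Gradient curves of planar convex functions are known to be able to turn, and even spiral [14]. We need an explicit version that works uniformly at all scales.

Write $x=x_1u+x_2u^\perp$, with polar coordinates $(\rho,\phi)$ measured from $u$. Every nonzero $x\ge0$ has $|\phi|\le\pi/3$. For an even integer $k>8$, let
$$h(x)=\big(x_1^k+(x_2/2)^k\big)^{1/k}-x_1,\qquad G=\tfrac12h^2.$$
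The function $h$ is nonnegative and convex, so $G$ is convex. Also, $G$ is positively homogeneous of degree two and smooth away from the origin. Thus $\nabla G$ is Lipschitz. It vanishes on the ray through $u$.

Write $h=\rho H(\phi)$, where $H$ is even. For $0<\phi\le\pi/3$, we have $H=g(\tau)\cos\phi$, where $\tau=\frac12\tan\phi\le1$ and $g(\tau)=(1+\tau^k)^{1/k}-1$. Since $g\le\tau^k/k$ and $g'\ge\tau^{k-1}/2$,
$$\frac{H'}H=-\tan\phi+\frac{g'}{2g\cos^2\phi}\ge\frac k4-2.$$

The gradient flow of $G$ is $\dot\rho=-\rho H^2$, $\dot\phi=-HH'$. Hence $\phi\to0$ uniformly on the sector. Meanwhile, $\ln\rho$ decreases by at most $(\pi/3)/(k/4-2)$ in total.

Put $\delta'=\delta/5$. Choose $k$, and then a time $s$, so that the flow brings every $x\ge0$ within $\delta'\|x\|/2$ of $\|x\|u$. Euler's method with $I_0$ steps of size $s/I_0$ is positively homogeneous, and converges to the flow uniformly on the unit circle. Take $I_0$ large and replace $G$ by $(s/I_0)G$. Then $\nabla G$ is $\frac14$-Lipschitz, and $U(x)=x-\nabla G(x)$ satisfies
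$$\big\|U^{I_0}(x)-\|x\|u\big\|\le\delta'\|x\|\qquad(x\ge0).\tag{12}$$

Take $I\ge2I_0/\delta'$ and the loss
$$\frac1\eta\Big[G(x)+\frac{\delta'}{2I}\|x\|^2-\frac1I\langle u,x\rangle\Big].$$
It satisfies Assumption 1 with $\eta\mu=\delta'/I$ and $\eta L=\frac14+\delta'/I<\frac12$. None of these constants depends on $u$. Its gradient step is $V(x)=U(x)+(u-\delta'x)/I$.

Both $U$ and $V$ are nonexpansive, and $U(0)=0$. By induction, $\|V^j(x)-U^j(x)\|\le j(1+\|x\|)/I$. Since $U$ fixes $\|x\|u$, (12) yields
$$\big\|T(x)-T(\|x\|u)\big\|\le\big\|V^{I_0}(x)-V^{I_0}(\|x\|u)\big\|\le2\delta'(1+\|x\|).$$
On the ray, $V$ acts by $\rho\mapsto(1-\delta'/I)\rho+1/I$. Hence $T(\|x\|u)\ge(1-\delta')(1+\|x\|)u$. Both coordinates of $u$ are at least $1/2$, so $T(x)\ge(1-5\delta')(1+\|x\|)u$. ∎

### F. Proof of Lemma 5

The variable $Z$ takes finitely many values. A product of $j$ independent copies therefore takes a number of values that is polynomial in $j$, while its $q$-th moment grows exponentially. So, for some $j$, the product takes a value $\Lambda_0$ with a probability $P$ satisfying $P\Lambda_0^q>1$.

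Choose $\delta$ so small that $\Lambda=(1-\delta)^{jk}\Lambda_0$ still satisfies $P\Lambda^q>1$. In particular, $\Lambda>1$. Give client $n$ the loss from Lemma 4 for the direction $u_n$.

All models remain nonnegative. The numbers $r_n^t=1+\|w_n^t\|$ satisfy
$$r^t\ge r^\circ,\qquad r^t\ge(1-\delta)\Psi^t(r^{t-1}).$$
Let $t\ge ijk$ be a multiple of $k$. Apply monotonicity and homogeneity over the last $i$ independent blocks of $jk$ rounds. This gives
$$\Pr\big(r^t\ge\Lambda^ir^\circ\big)\ge P^i\ge\Lambda^{-qi}.$$

Under either rule, a client's own coefficient is at least $p_n$, so $r_n^{t+1}\ge(1-\delta)p_nr_n^t$. Thus there is $c_1>0$ such that, for every $i$ and all sufficiently large $t$,
$$\Pr\big(\|w_n^t-w^*\|\ge c_1\Lambda^i-1-\|w^*\|\big)\ge\Lambda^{-qi}.$$
Choosing the least $i$ for which the threshold exceeds $R$ proves (4). The claim for the global model follows from $\bar\omega^{t+1}\ge(1-\delta)p_nr_n^tu_n$. ∎

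### G. Proof of Theorem 2

Label the clients so that $p_1=p_{\min}$ and $p_2=p_{\max}$. Use the following static success rates:

- client 2 receives from all clients without error;
- each client $n\ge3$ receives only from client 1, without error;
- client 1 receives only from client 2, with a small success rate $\varrho$.

These rates can be realized on an undirected network by routing each ordered pair through its own routing-only node.

Let $\vartheta$ be the coefficient that client 1 gives to a received packet. Then $\vartheta=1/(1+b)$ under normalization, and $\vartheta=p_2$ under model substitution. In both cases, the hypothesis reads
$$q\vartheta>2(1+p_2).\tag{13}$$

Let $u=(1,1)/\sqrt2$, and let $v$ be a direction at a small angle $\phi$ from $u$. Assign $v$ to client 2 and $u$ to all other clients.

The map $x\mapsto\|p_2xv+(1-p_2)u\|$ is a contraction with a fixed point $\kappa\in(0,1]$. Squaring the fixed-point equation gives
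$$1-\kappa=\frac{2p_2\kappa(1-\cos\phi)}{\kappa+p_2\kappa+1-p_2}=\frac{p_2\phi^2}2+O(\phi^4).$$
Set $r^\circ=(1,\kappa,1,\dots,1)$.

Call a round *silent* if client 1 receives nothing. A silent round fixes $r^\circ$. From any $r$, repeated silent rounds lead to the limit $r_1r^\circ$. Indeed, $r_1$ is unchanged, each $r_n$ with $n\ge3$ tends to $r_1$, and the update of $r_2$ is a contraction in $r_2$.

Suppose the state is $r^\circ$ and client 1 receives only packet $l$. Then $r_1$ becomes $a_l$, where, with $d=\kappa v-u$,
$$a_l^2=1+\sqrt2\,\vartheta d(l)+\vartheta^2d(l)^2.$$
We have $\langle u,d\rangle=-(1+p_2)\phi^2/2+O(\phi^4)$ and $\|d\|^2=\phi^2+O(\phi^4)$. Taylor expansion gives
$$\begin{aligned}a_1^q+a_2^q-2&=q\vartheta\langle u,d\rangle+\frac{q^2\vartheta^2}4\|d\|^2+O(\phi^3)\\&=\frac{q\vartheta\phi^2}4\big[q\vartheta-2(1+p_2)\big]+O(\phi^3).\end{aligned}$$
By (13), we can fix $\phi>0$ so that this is positive.

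Consider a block of $k$ rounds. If all are silent, then $Z=1$. If the only reception at client 1 is packet $l$, followed by $j$ silent rounds, write $Z=Z_{j,l}$. The convergence above shows that $Z_{j,l}\to a_l$ as $j\to\infty$. For fixed $k$,
$$\mathbb EZ^q=1+\varrho\sum_{j=0}^{k-1}\big(Z_{j,1}^q+Z_{j,2}^q-2\big)+O(\varrho^2).$$
Choose $k$ so that the sum is positive, and then choose $\varrho$ small. Lemma 5 completes the proof. ∎

### H. Proof of Theorem 3

*1) Two clients:* Let $u_1$ and $u_2$ have polar angles $\pi/4-\phi$ and $\pi/4+\phi$. Consider the cone
$$\mathcal K=\{s(1+\phi z,\,1-\phi z):\ s>0,\ |z|\le2\}.$$
By homogeneity, take $r\in\mathcal K$ with $s=1$. Uniformly in $z$,
$$x:=\frac{r_1u_1+r_2u_2}2=\frac{(1,1)}{\sqrt2}+O(\phi^2),\qquad h:=\frac{r_1u_1-r_2u_2}2=\frac{\phi\,(z+1,\,z-1)}{\sqrt2}+O(\phi^3).$$
Let $c_{nl}$ indicate that client $n$ loses packet $l$, and let $C_n=\operatorname{diag}(c_{n1},c_{n2})$. Then
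$$\Psi(r)=\big(\|x+C_1h\|,\ \|x-C_2h\|\big).$$

If all four packets are lost, then $\Psi(r)=r$. Otherwise, the new value of $z$ is
$$\tfrac14\big[(c_{11}+c_{21})(z+1)+(c_{12}+c_{22})(z-1)\big]+O(\phi),$$
whose absolute value is at most $7/4+O(\phi)$. So $\mathcal K$ is invariant for small $\phi$.

We also have $\|\Psi(r)\|^2=(1+\xi)\|r\|^2$, where
$$\xi=\frac{\sum_l(c_{1l}-c_{2l})x(l)h(l)-\frac12\sum_l(2-c_{1l}-c_{2l})h(l)^2}{\|x\|^2+\|h\|^2}=O(\phi).$$
Up to errors $O(\phi^3)$, its first two moments are $\mathbb E\xi=-(1-\epsilon)\|h\|^2$ and $\mathbb E\xi^2=\epsilon(1-\epsilon)\|h\|^2$. Therefore,
$$\mathbb E(1+\xi)^{q/2}=1+\frac q2(1-\epsilon)\|h\|^2\Big[\frac{(q-2)\epsilon}4-1\Big]+O(\phi^3).$$

The bracket is positive, and $\|h\|\ge\phi/2$. For a fixed small $\phi$, the expectation thus exceeds a constant greater than one, uniformly on $\mathcal K$. On this cone, $\min_nr_n\ge\|r\|/2$. With $r^\circ=(1,1)$, it follows that $\mathbb EZ^q\to\infty$ as $k\to\infty$, and Lemma 5 applies.

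*2) Any order above two:* Take clients 1 and 2, and two groups $\mathcal B$ and $\mathcal C$ of $j$ clients each. Give $\mathcal B$, client 1, client 2, and $\mathcal C$ total weights proportional to $1,\Gamma,\Gamma^2,\Gamma^3$, respectively, where $\Gamma>3$. Weights are equal within each group.

Assign $v=(1/2,\sqrt3/2)$ to client 2 and $u=(\sqrt3/2,1/2)$ to all other clients. Let $\lambda=1-3/\Gamma$ and $r^\circ=(1,\dots,1)$. In each round of a period, only the following links are present.

- **Round 1.** Clients 1 and 2 share a link with success rate $1/2$. Afterwards $r_1\ge\lambda a$, where $a$ is the norm of the vector that takes its received coordinates from $v$ and the others from $u$. The four equally likely values of $a^2$ are $1,1,\frac12,\frac32$. Thus $\mathbb Ea^q>1$ by strict convexity.

- **Round 2.** Client 1 and $\mathcal B$ form an error-free clique. Client 1 has coefficient $\Gamma/(\Gamma+1)>\lambda$, so $r_n\ge\lambda^2a$ on $\mathcal B$.

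- **Round 3.** The groups $\mathcal B$ and $\mathcal C$ form a complete bipartite graph with link success rate $\Gamma^{-4}$. The best routes have success rate $\Gamma^{-4}$ between the groups and $\Gamma^{-8}$ within a group. At a receiver in $\mathcal C$, the unnormalized received weights from $\mathcal B$ and $\mathcal C$ tend to $\Gamma^{-4}$ and $\Gamma^{-5}$ as $j\to\infty$. By Hoeffding's inequality and a union bound, with probability $1-o(1)$ every such receiver gives $\mathcal B$ total coefficient at least $\lambda$ in both segments. Then $r_n\ge\lambda^3a$ on $\mathcal C$.

- **Round 4.** All clients form an error-free clique. The group $\mathcal C$ has total coefficient at least $\lambda$. On the event from round 3, every $r_n\ge\lambda^4a$.

That event is independent of $a$. Hence, for $k=4$,
$$\mathbb EZ^q\ge(1-o(1))\,\lambda^{4q}\,\mathbb Ea^q.$$
This exceeds one when $\Gamma$, and then $j$, are large. Lemma 5 applies. ∎

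### I. Proof of Proposition 1

The construction is in the spirit of the instability of chaotic relaxation [15]: different coordinates are taken from differently signed models.

Index the clients by $(l,s)\in\{1,2,3\}\times\{+1,-1\}$. Let $V(x,y)$ be the configuration in which client $(l,s)$ has coordinate $l$ equal to $sx$ and its other two coordinates equal to $-sy$. Define
$$F_n(w)=\tfrac12w^\top Hw-\langle g_n,w\rangle,\qquad H=\mu\,\mathrm{Id}+\frac{L-\mu}3\mathbf 1\mathbf 1^\top,\qquad(\eta g_n)_n=V(4,2).$$
Since $\sum_ng_n=0$, we have $w^*=0$, and both assumptions hold. Moreover,
$$\mathrm{Id}-\eta H=\gamma(\mathrm{Id}-\nu\mathbf 1\mathbf 1^\top),\qquad\nu=\frac{\eta(L-\mu)}{3\gamma}\in\Big(0,\frac13\Big).$$
This matrix maps $V(x,y)$ to $\gamma V\big(x+\nu(2y-x),\ y-\nu(2y-x)\big)$.

Call a round *bad* if each client $(l,s)$ receives nothing in segment $l$, and receives each segment $l'\ne l$ only from client $(l',-s)$. This specifies 12 successes and 78 losses, so its probability is $P=\epsilon^{78}(1-\epsilon)^{12}$. Aggregation in a bad round maps $V(x,y)$ to $V(x,(x+y)/2)$.

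Up to a vector common to all clients, a complete bad round therefore acts by
$$\binom xy\mapsto B\binom xy+\binom43,\qquad B=\gamma\begin{pmatrix}1-\nu&2\nu\\1/2&1/2\end{pmatrix}.$$
The matrix $B$ is nonnegative. Since $\nu<1/3$,
$$B\binom43\ge\Lambda\binom43,\qquad\Lambda=\gamma\Big(1+\frac\nu2\Big)=1+\frac{\eta(L-7\mu)}6>1.$$

An error-free round makes all models equal, which corresponds to $(x,y)=(0,0)$. If $k$ bad rounds follow, then $x\ge4\Lambda^{k-1}$. Clients $(1,+1)$ and $(1,-1)$ then differ by at least $8\Lambda^{k-1}$. For every $t\ge k+1$, it follows that
$$\Pr\Big(\max_n\|w_n^t-w^*\|\ge4\Lambda^{k-1}\Big)\ge(1-\epsilon)^{90}P^k=(1-\epsilon)^{90}\Lambda^{-q_0k}.$$
This proves the tail bound.

For each $k$, this sequence of rounds almost surely occurs in one of infinitely many disjoint, independent windows. The aggregated models are therefore almost surely unbounded. Each of their coordinates is a convex combination of coordinates of the trained models, so the trained models are unbounded as well. ∎
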